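# Approximating Mixed Model Likelihoods using the Fewest Quadrature Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many evaluations of the integrand are needed to approximate the log-likelihood of a mixed model with $M$ independent groups to within $o(\sqrt M)$. We allow every procedure that sees the data through the Laplace quantities and such evaluations, including sequential, nonlinear and randomized ones. The number of evaluations is capped in each group, and the error is worst-case over a smoothness class. For smooth models with a scalar random effect and groups of size $m\to\infty$, a fixed number $N$ of points can attain this accuracy if and only if $M=o(m^{2\lceil N^2/2\rceil})$. When $M$ is a power of $m$, the least number of points is therefore within one of $\sqrt{\log_m M}$, whereas about $\frac32\log_m M$ are recommended for adaptive Gauss–Hermite quadrature. For $p$-dimensional random effects the least number has order $(\log_m M)^{p/(p+1)}$, and it never exceeds $1+\frac12\log_m M$. For bounded groups, Gaussian random effects and likelihoods analytic in a strip, it has order $(\log M)^{3p/(3p+2)}$. The upper bounds also control the score and the observed information.

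## 1 Introduction

The likelihood of a generalized linear mixed model (GLMM) for grouped data contains one integral for each group. These integrals rarely have a closed form, so anyone who fits such a model must decide how many quadrature points to spend on them.

The standard method is adaptive Gauss–Hermite quadrature (AQ). With $k$ points per coordinate and a group of size $m$, its relative error is $O(m^{-\lfloor(k+2)/3\rfloor})$ (Jin and Andersson, 2020; Bilodeau et al., 2021). Stringer and Bilodeau (2022) balanced this against the sampling error $M^{-1/2}$ from $M$ groups, and recommended $k=\lceil\frac32\log_mM-2\rceil$. With $p$-dimensional random effects, a product rule then uses $k^p$ points. Higher-order Laplace approximations use derivatives up to order $2r$ to reach error $m^{-r}$ (Raudenbush et al., 2000; Ogden, 2021). These results describe particular methods and require large groups. They leave open how many points the problem itself requires.

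Randomization matters here because independent errors in different groups largely cancel, and only their bias accumulates. This is familiar from simulated likelihood and its bias corrections (Lee, 1995; Kristensen and Salanié, 2017). Random rules for nearly Gaussian integrands have been studied by Genz and Monahan (1998), and random corrections to the Laplace approximation by Lai et al. (2026). If the number of evaluations may be unbounded, the bias can be removed entirely (Rhee and Glynn, 2015; Blanchet et al., 2015; Chopin et al., 2024). To our knowledge, the best possible use of $N$ points per group has not been determined.

We make two contributions. The first concerns large groups in smooth models. For every $p$ and $N$, we show that the optimal systematic error per group has order $m^{-r(p,N)}$, for an integer $r(p,N)$ defined by linear algebra (Theorem 2). For a scalar random effect, $r(1,N)=\lceil N^2/2\rceil$ (Theorem 1). Three points thus give $m^{-5}$, a rate for which the AQ bound needs thirteen. The matching lower bound already holds for Poisson regression with Gaussian random effects.

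The second concerns bounded groups, including groups of size one. For Gaussian random effects and likelihoods analytic in a strip, order $(\log M)^{3p/(3p+2)}$ points are necessary and sufficient (Theorem 3). This is $o(\log M)$ in every fixed dimension.

Both lower bounds rest on one observation. A determinant of size $N$ vanishes on sums of $N-1$ rank-one matrices. Used as a differential operator, it produces two distributions on integrands that $N-1$ evaluations cannot distinguish, although their mean log-likelihoods differ. The simplest form of our conclusion is the following.

> For smooth models with a scalar random effect, groups of size $m\to\infty$, and $M$ a fixed power of $m$, the least number of points per group that gives worst-case log-likelihood error $o_P(\sqrt M)$ is within one of $\sqrt{\log_mM}$.

## 2 Preliminaries

### 2.1 Generalized Linear Mixed Models

Group $i\le M$ has a random effect $U_i\in\mathbb R^p$ with distribution $G_i$. Given $U_i$, its $m_i$ responses are independent, with $y_{ij}\sim F_i(x_{ij}^T\beta+v_{ij}^TU_i)$. Groups are independent, and $m=\min_im_i$. The parameter $\theta$ collects $\beta$ and any parameters of $F_i$ and $G_i$. Write $\pi_i(u;\theta)=e^{\ell_i(u;\theta)}$ for the joint density of the group's observed responses and its random effect. The marginal likelihood is

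$$\pi(\theta)=\prod_{i=1}^M\pi_i(\theta),\qquad \pi_i(\theta)=\int\pi_i(u;\theta)\,du .$$

Let $\hat u_i$ maximize $\ell_i(\cdot;\theta)$, let $H_i=-\partial_u^2\ell_i(\hat u_i;\theta)$, and let $L_i$ be the Cholesky factor of $H_i^{-1}$. The Laplace approximation is $\pi_i^{\rm LA}=(2\pi)^{p/2}\det(L_i)\,e^{\ell_i(\hat u_i)}$. With $Z\sim N(0,I_p)$,

$$\log\pi_i=\log\pi_i^{\rm LA}+\log Ee^{f_i(Z)},\qquad f_i(z)=\ell_i(\hat u_i+L_iz)-\ell_i(\hat u_i)+\tfrac12|z|^2 .$$

### 2.2 Quadrature Procedures

An **$N$-point procedure** at $\theta$ is given $M$ and $(m_i,\hat u_i,H_i,\ell_i(\hat u_i))$ for every group. It may then evaluate each $\ell_i$ at up to $N-1$ further points. Each point may depend measurably on a random seed and on everything seen so far in all groups. The output $\log\tilde\pi$ is any measurable function of this information. The procedure has no other access to the data.

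The Laplace approximation has $N=1$, and product AQ has $N\le k^p+1$. Sparse grids and importance sampling are also included.

Write $\Delta=\log\tilde\pi-\log\pi$. A sequence of procedures is **adequate** for a class of data sets if $\Delta(\theta^*)/\sqrt M\to0$ in probability, uniformly over the class, at a given value $\theta^*$. This applies the criterion of Stringer and Bilodeau (2022) to the average error over groups. Until Section 5 the data are fixed, and probabilities refer to the seed.

### 2.3 Randomized Adaptive Rules

For each multi-index $\alpha\in\mathbb N_0^p$ with $|\alpha|\ge3$, introduce a variable $b_\alpha$ of **weight** $|\alpha|-2$. Weights add under multiplication. They record orders of magnitude, since the coefficient of $z^\alpha$ in $f_i$ is $O(m_i^{-(|\alpha|-2)/2})$. Define the formal power series

$$f_b(z)=\sum_{|\alpha|\ge3}b_\alpha z^\alpha,\qquad \Lambda(b)=\log Ee^{f_b(Z)} .$$

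The series $\Lambda$ has finitely many terms of each weight. It has none of odd weight, because $Z$ is symmetric.

An **$N$-point rule** is a finitely supported random tuple $(\zeta_1,\dots,\zeta_{N-1},P)$, where $\zeta_l\in\mathbb R^p$ and $P$ is a polynomial with $P(0)=0$. Each group draws an independent copy, keeps it for all $\theta$, and uses

$$\log\tilde\pi_i=\log\pi_i^{\rm LA}+P\big(f_i(\zeta_1),\dots,f_i(\zeta_{N-1})\big).\tag{1}$$

The rule has **order** $r\in\mathbb N$ if $EP(f_b(\zeta_1),\dots,f_b(\zeta_{N-1}))$ and $\Lambda(b)$ have the same terms of weight less than $2r$. Let $r(p,N)$ be the largest order of an $N$-point rule. Rules do not depend on the model or the data. An optimal one is found by solving a finite linear system (Lemma 1).

For example, when $p=1$ the terms of $\Lambda$ of weight below four are $3b_4+\frac{15}2b_3^2$. Taking $\zeta_1=\pm\sqrt5$ with equal probabilities and $P(t)=\frac3{25}(t+t^2/2)$ gives a two-point rule of order two.

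## 3 Theoretical Guarantees

Appendix A defines *$K$-regular* groups by smoothness, curvature and tail conditions. These hold on a ball $B$ of radius $1/K$ about $\theta^*$. They require neither exponential family responses nor Gaussian random effects.

### 3.1 Error Incurred by Deterministic Quadrature

As a baseline, the classical fooling-function argument (see Novak, 1988) limits what can be done without randomization.

**Proposition 1.** *Let $j$ be the least integer with $\#\{\alpha:3\le|\alpha|\le j+2\}\ge N$, so that $j=N$ when $p=1$. Fix a sufficiently large $K$. There is $c>0$ such that, for all large $m$ and all $M$, every deterministic $N$-point procedure has $|\Delta(\theta^*)|\ge cMm^{-j}$ on some data set of $M$ $K$-regular groups of size $m$.*

### 3.2 Optimal Error for Large Groups

List the degrees of all monomials of degree at least two in $p$ variables as $d_1\le d_2\le\cdots$. Put $\bar r(p,N)=\sum_{l\le N}(d_l-1)$, which has order $N^{1+1/p}$ for fixed $p$.

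**Theorem 1.** *For all $p,N\ge1$,*

$$r(1,N)=\lceil N^2/2\rceil,\qquad \max\{N,\ \bar r(p,N)/3\}\le r(p,N)\le\bar r(p,N).$$

*In particular, $r(p,N)=N$ whenever $N\le p(p+1)/2$.*

**Theorem 2.** *Fix $p$, $N$ and $\dim\theta$, and let $r=r(p,N)$.*

*(a) Fix a rule of order $r$. There are $C,\eta>0$ such that, if every group is $K$-regular, $m\ge C$ and $K\le m^\eta$, then the approximation (1) satisfies*

$$E\|\Delta\|_{C^2(B)}\le CK^C\Big(Mm^{-r}+\sqrt{M/m}\Big).$$

*(b) Consider the Poisson log-linear model with $U_i\sim N(0,I_p/\tau)$, and fix a sufficiently large $K$. There are $c,C>0$ such that the following holds for $m\ge C$ and $M\ge Cm^{2r-1}$. For every $N$-point procedure there is a data set of $M$ $K$-regular groups of size $m$ on which*

$$\Pr\big(|\Delta(\theta^*)|\ge cMm^{-r}\big)\ge1/3 .$$

*If the target is instead the score $\partial_\tau\log\pi(\theta^*)$, the same holds with $cMm^{-r-1}$.*

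**Remark 1.** Part (a) bounds the bias of each group by $m^{-r}$, up to constants. Its realized error can be of order $m^{-1/2}$. The gain comes from summing over groups. ◁

**Remark 2.** The correction in (1) may be computed with probability $m^{-1/2}$, multiplied by $m^{1/2}$, and omitted otherwise. The proof of (a) then gives the same bound with second term $\sqrt M\,m^{-1/4}$. So the average number of points can tend to one while the maximum remains $N$. ◁

### 3.3 Optimal Number of Points for Bounded Groups

Small groups do not make the integrand nearly Gaussian. We therefore use Assumption 4 of Appendix A, which asks for Gaussian random effects and a conditional likelihood analytic in a strip. Put $\kappa=1+2/(3p)$.

**Theorem 3.** *Fix $p$, $\dim\theta$ and $K\ge4$. There are $c,C>0$ with the following properties.*

*(a) For each $N\ge C$ there is an $N$-point procedure such that, whenever all groups satisfy Assumption 4,*

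$$E\|\Delta\|_{C^2(B)}\le CM\exp(-cN^\kappa)+C\sqrt M\exp(-cN^{\kappa-1}).$$

*(b) If $N\le c(\log M)^{1/\kappa}$, then for every $N$-point procedure there are $M$ integrands satisfying Assumption 4 for which $\Pr(|\Delta(\theta^*)|\ge\sqrt M)\ge1/3$.*

### 3.4 Selecting $N$

**Corollary 1.** *(a) Fix $p$, $N$ and a sufficiently large $K$, and let $m\to\infty$. An adequate $N$-point procedure for $K$-regular groups of size at least $m$ exists if and only if*

$$M=o\big(m^{2r(p,N)}\big).$$

*If $M\asymp m^\lambda$ with $\lambda\ge1$ fixed, the least such $N$ is*

- *either $\lfloor\sqrt\lambda\rfloor$ or $\lfloor\sqrt\lambda\rfloor+1$ when $p=1$;*
- *of order $\lambda^{p/(p+1)}$, with constants depending only on $p$;*
- *at most $\lfloor\lambda/2\rfloor+1$ for every $p$.*

*(b) Under Assumption 4 with $K\ge4$ fixed and $M\to\infty$, order $(\log M)^{3p/(3p+2)}$ points are necessary and sufficient for adequacy.*

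*Proof.* Sufficiency in (a) is Theorem 2(a). If $M\ge c'm^{2r}$ along a subsequence, Theorem 2(b) applies there and gives an error of at least $c\sqrt{c'M}$. The three consequences follow from Theorem 1. Part (b) follows from Theorem 3. □

## 4 Comparison to Previous Recommendations

Table 1 gives the total number of points per group when $M=m^\lambda$ and $m\to\infty$. The AQ rows use the least $k$ with $\lfloor(k+2)/3\rfloor>\lambda/2$. The deterministic lower bounds come from Proposition 1.

**Table 1.** Points per group for adequacy.

| | $\lambda=3$ | $5$ | $9$ | $15$ | $25$ |
|---|---|---|---|---|---|
| $p=1$: AQ | 4 | 7 | 13 | 22 | 37 |
| $p=1$: any deterministic procedure | ≥2 | ≥3 | ≥5 | ≥8 | ≥13 |
| $p=1$: optimal | 2 | 3 | 3 | 4 | 5 |
| $p=3$: product AQ | 64 | 343 | 2197 | 10648 | 50653 |
| $p=3$: any deterministic procedure | ≥11 | ≥26 | ≥75 | ≥211 | ≥671 |
| $p=3$: optimal | 2 | 3 | 5 | ≤8 | ≤13 |

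For bounded groups with $p=1$, the relevant comparison is with quadrature for integrands that are analytic in a strip and have Gaussian decay. The worst-case error of Gauss–Hermite quadrature is at least $\exp(-C\sqrt N)$. The best deterministic linear rules have error $\exp(-\Theta(N^{2/3}))$ (Sugihara, 1997; Goda et al., 2024). To reach error $M^{-1/2}$ per group they need at least order $(\log M)^2$ and $(\log M)^{3/2}$ points, respectively. Theorem 3 gives $(\log M)^{3/5}$.

## 5 Applications

### 5.1 Logistic and Poisson Models

**Proposition 2.** *Suppose the covariates are uniformly bounded and $U_i\sim N(0,\Sigma(\theta))$, with $\Sigma$ smooth and $\Sigma(\theta^*)$ positive definite.*

*(a) Let the data follow a logistic or Poisson log-linear model at $\theta^*$, with $\sum_jv_{ij}v_{ij}^T\succeq cm_iI$ for all $i$. Let $m\to\infty$ with $M\le m^\lambda$ for a fixed $\lambda$. With probability tending to one, all groups are $K$-regular for $K=\exp(C\sqrt{\log m})$. Hence a rule of order $r>\lambda/2$ gives $\|\Delta\|_{C^2(B)}=o_P(\sqrt M)$.*

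*(b) In a logistic model with bounded group sizes, every data set satisfies Assumption 4 for one fixed $K$. Hence $O((\log M)^{3p/(3p+2)})$ points give $\|\Delta\|_{C^2(B)}=o_P(\sqrt M)$ as $M\to\infty$.*

### 5.2 Approximate Maximum Likelihood

Ogden (2017) showed that inference from an approximate likelihood is governed by the error in its score. The following version of that argument allows different parameters to converge at different rates.

**Corollary 2.** *Suppose $\|\Delta\|_{C^2(B)}=o_P(\sqrt M)$. Suppose also that, with probability tending to one, the exact estimator $\hat\theta$ lies in $B$ and*

$$\log\pi(\hat\theta)-\log\pi(\theta)\ge c\,|J^{1/2}(\theta-\hat\theta)|^2\quad(\theta\in B)$$

*for a possibly random matrix $J\succeq cMI$. Then any maximizer $\tilde\theta$ of $\tilde\pi$ over $B$ satisfies $J^{1/2}(\tilde\theta-\hat\theta)\to0$ in probability.*

*Proof.* Put $t=|J^{1/2}(\tilde\theta-\hat\theta)|$. Then $ct^2\le\Delta(\tilde\theta)-\Delta(\hat\theta)\le t\sup_B|\nabla\Delta|/\sqrt{cM}$. □

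When $J$ is the observed information, the two estimators therefore have the same standardized limit law.

## 6 Discussion

We have identified the optimal error exponent for large groups and the optimal order of the number of points for bounded groups. For a scalar random effect, the exponent is quadratic in the number of points, while for deterministic procedures it is at most linear.

The results have four limitations.

- The lower bounds concern worst-case integrands and a cap on evaluations in every group. They do not restrict algorithms that read the covariates directly, and they are not lower bounds for estimating $\theta$.
- Theorem 3(b) concerns the whole analytic class. Particular models in it may be easier.
- For $p\ge2$ and $N>p(p+1)/2$, Theorem 2 is sharp, but our closed form for $r(p,N)$ is only within a factor of three.
- We have not optimized constants or run simulations, so Table 1 is an asymptotic comparison.

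## A Assumptions

Let $K\ge2$, let $B$ be the closed ball of radius $1/K$ about $\theta^*$, and put $q=\lfloor\frac12\dim\theta\rfloor+3$. Group $i$ is **$K$-regular** if Assumptions 1–3 hold for every $\theta\in B$. They are quantitative forms of the conditions of Stringer and Bilodeau (2022), extended to derivatives in $\theta$.

**Assumption 1.** The maximizer $\hat u_i$ is unique and continuous in $\theta$. On $\mathcal N=\{u:|u-\hat u_i|\le1/K\}$ we have $-\partial_u^2\ell_i\succeq(m_i/K)I$.

**Assumption 2.** The partial derivatives of $\ell_i$ in $(u,\theta)$ of orders $1,\dots,2r(p,N)+2+q$ exist and are continuous. On $\mathcal N$ they are bounded by $Km_i$.

**Assumption 3.** The integral $\pi_i(\theta)$ may be differentiated $q$ times under the integral sign, and

$$\int_{\mathcal N^c}|\partial_\theta^\gamma\pi_i(u;\theta)|\,du\le e^{-\sqrt{m_i}}\,\pi_i(\hat u_i;\theta)\qquad(|\gamma|\le q).$$

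For bounded groups we use the following condition instead.

**Assumption 4.** After standardizing the random effect, $\pi_i(u;\theta)=g_i(u;\theta)\phi(u)$, where $\phi$ is the $N(0,I_p)$ density and $g_i$ is $C^q$ in $\theta$. For $\theta\in B$ and $|\gamma|\le q$, the function $\partial^\gamma_\theta g_i(\cdot;\theta)$ extends holomorphically to $\{\max_l|\operatorname{Im}u_l|<1/K\}$ and is bounded there by $K(1+|u|)^q$. Also $\pi_i(\theta)\ge1/K$.

## B Proofs

The constants $c,C>0$ may change from line to line.

### B.1 The Exponent

Introduce variables $X_\alpha$, $|\alpha|\ge3$, again of weight $|\alpha|-2$. For a polynomial $D(X)$ and a series $F(b)$, put $\langle D,F\rangle=D(\partial_b)F(0)$. Let $\mathcal I$ be the set of polynomials that vanish at every point of the form

$$X_\alpha=\sum_{l=1}^{N-1}c_lz_l^\alpha,\qquad c_l\in\mathbb R,\ z_l\in\mathbb R^p.\tag{2}$$

This set of points is invariant under $X_\alpha\mapsto tX_\alpha$ and $X_\alpha\mapsto t^{|\alpha|-2}X_\alpha$ for $t>0$. So if $D\in\mathcal I$, each component of $D$ of given degree and weight lies in $\mathcal I$. The next lemma is a graded form of the duality for ridge functions in Lin and Pinkus (1993).

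**Lemma 1.** *$2r(p,N)$ is the least weight of a polynomial $D\in\mathcal I$, homogeneous in both degree and weight, with $\langle D,\Lambda\rangle\ne0$.*

*Proof.* Fix $r$. Let $\mathcal P$ be the finite-dimensional space spanned by the monomials of weights $1,\dots,2r-1$. The pairing identifies $\mathcal P$ with its dual. Let $\mathcal W\subset\mathcal P$ be the span of the truncations of

$$\Big(\sum_{l<N}c_lf_b(z_l)\Big)^j=(X\cdot b)^j,$$

for $j\ge1$ and $X$ as in (2).

Powers of linear forms span the polynomials without constant term. Also, a sum of $S$ terms is the mean of $S$ times a uniformly chosen term. Hence $\mathcal W$ is exactly the set of truncated expectations of $N$-point rules.

If $D_j$ is the part of $D$ of degree $j$, then $\langle D,(X\cdot b)^j\rangle=j!\,D_j(X)$. The annihilator of $\mathcal W$ is therefore $\mathcal I\cap\mathcal P$. So a rule of order $r$ exists exactly when $\Lambda$ is annihilated by all elements of $\mathcal I$ of weight below $2r$. Since $\Lambda$ has only even weights, the claim follows. □

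**Proof of Theorem 1.**

*Upper bounds on $r$.* Choose multi-indices $\alpha^1,\dots,\alpha^N$ and $\gamma^1,\dots,\gamma^N$ with $|\alpha^k+\gamma^l|\ge3$ for all $k,l$. Put $D=\det(X_{\alpha^k+\gamma^l})_{k,l}$. At a point (2) this matrix has rank at most $N-1$, so $D\in\mathcal I$. Its weight is $\sum_l(|\alpha^l|+|\gamma^l|-2)$.

Derivatives of $\Lambda$ at zero are joint cumulants, so

$$\langle D,\Lambda\rangle=\sum_\sigma\operatorname{sgn}(\sigma)\operatorname{cum}\big(Z^{\alpha^1+\gamma^{\sigma(1)}},\dots,Z^{\alpha^N+\gamma^{\sigma(N)}}\big).$$

Expand each cumulant as a sum of products of moments, indexed by partitions of $\{1,\dots,N\}$. If a block contains distinct $k,k'$, the term is unchanged by exchanging $\sigma(k)$ and $\sigma(k')$, so its signed sum is zero. Only the partition into singletons remains:

$$\langle D,\Lambda\rangle=(-1)^{N-1}(N-1)!\,\det\big(EZ^{\alpha^k+\gamma^l}\big).$$

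Let $\alpha^l=\gamma^l$ index the first $N$ monomials of degree at least two. The last matrix is then a positive definite Gram matrix, and the weight is $2\bar r$. Thus $r\le\bar r$.

For $p=1$, let the $\alpha$'s be $0,\dots,N-1$. Let the $\gamma$'s be $3,\dots,N+2$, with the last replaced by $N+3$ if $N$ is odd. The weight is $2\lceil N^2/2\rceil$. Sorting rows and columns by parity splits the moment matrix into two square blocks. Each has the form $(EZ^{4+2k+2l})_{k,l\ge0}$ and is positive definite. Thus $r(1,N)\le\lceil N^2/2\rceil$.

*The bound $r\ge N$.* We truncate the familiar product estimator of a Taylor series (Blanchet et al., 2015). Draw the $\zeta_l$ independently from the product Gauss–Hermite rule with $3N$ points per coordinate, viewed as a probability distribution. Let $P$ be the Taylor polynomial of degree $2N-1$ of

$$\sum_{j=1}^{N-1}\frac{(-1)^{j-1}}j\prod_{l\le j}(e^{t_l}-1).$$

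A term of weight $w$ in $e^{f_b(z)}$ has degree at most $3w$ in $z$. So $Ee^{f_b(\zeta_l)}-1$ agrees with $W=Ee^{f_b(Z)}-1$ below weight $2N$. Since $W$ starts at weight two, $\Lambda$ agrees with $\sum_{j<N}(-1)^{j-1}W^j/j$ below weight $2N$. The rule has order $N$.

*The superlinear lower bounds.* We bound the weight of any nonzero homogeneous $D\in\mathcal I$, using a degeneration of the kind in Sturmfels and Sullivant (2006). Give $X_\alpha$ the height $\|\alpha\|^2=\sum_k\alpha_k^2$. Let $D_{\rm top}$ be the part of $D$ of greatest height $h$.

The function $Q(\gamma)=\|\gamma\|^2-\gamma_1$ is nonnegative on $\mathbb Z^p$ and vanishes only at $0$ and $e_1$. Take at most $N-1$ disjoint pairs $\{\alpha^l,\alpha^l+e_1\}$. For $t>0$ and $s_l\ne0$, set

$$X_\alpha(t)=t^{-\|\alpha\|^2}\sum_lc_l\,s_l^{\alpha_1}\,t^{Q(\alpha-\alpha^l)} .$$

The exponent $Q(\alpha-\alpha^l)-\|\alpha\|^2$ is affine in $\alpha$, so $X(t)$ has the form (2). Letting $t\to0$ in $t^hD(X(t))=0$ gives $D_{\rm top}(X^\circ)=0$. Here $X^\circ_\alpha=c_ls_l^{\alpha_1}$ on the $l$th pair, and $X^\circ_\alpha=0$ outside the pairs. Such vectors are dense among those supported on the pairs. Hence no monomial of $D_{\rm top}$ has all its indices in $N-1$ or fewer disjoint pairs.

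Take a monomial of $D_{\rm top}$. Repeatedly choose an uncovered index $\alpha$ in it with least first coordinate, and cover it by $\{\alpha,\alpha+e_1\}$. These pairs are disjoint, so at least $N$ are needed. The monomial thus contains $N$ distinct variables whose indices never differ by $e_1$.

For $p=1$ its weight is at least $1+3+\dots+(2N-1)=N^2$, so Lemma 1 gives $r(1,N)\ge\lceil N^2/2\rceil$. In general its weight is at least $\sum_{l\le N}(d_l-2)=\bar r-N$. Adding $2r\ge\bar r-N$ to $r\ge N$ gives $3r\ge\bar r$. □

### B.2 Upper Bounds

For a function $g$ of $\theta$, put $\|g\|=\sum_{|\gamma|\le q}|\partial^\gamma g(\theta)|/\gamma!$ at a given $\theta\in B$. Leibniz's rule gives $\|gh\|\le\|g\|\|h\|$. The usual remainder bounds for power series therefore hold in this norm.

Suppose that the group errors $\Delta_i$ are independent, with $\|E\Delta_i\|\le\mu$ and $E\|\Delta_i-E\Delta_i\|^2\le\sigma^2$ throughout $B$. Then

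$$E\|\Delta\|_{C^2(B)}\le CK^C(M\mu+\sqrt M\sigma).\tag{3}$$

Indeed, the centred errors are orthogonal in $L^2(H^q(B))$, so their sum has expected squared $H^q$ norm at most $CM\sigma^2$. Since $q>2+\frac12\dim\theta$, Sobolev's inequality on a ball of radius $1/K$ bounds the $C^2$ norm by $CK^C$ times the $H^q$ norm.

**Proof of Theorem 2(a).** Fix a group and drop its index, so that $m$ now denotes its size. Put $\varepsilon=m^{-1/2}$ and $R=m^{1/12}$. Write $\lesssim$ for an inequality up to a factor $CK^C$. Write $[\,\cdot\,]$ for the terms of weight below $2r$ in a series.

*Step 1: local expansion.* Differentiate $\partial_u\ell(\hat u;\theta)=0$ repeatedly. By Assumptions 1 and 2, the derivatives of $\hat u$ of orders $1,\dots,q$ are $\lesssim1$. The eigenvalues of $H/m$ lie in $[1/K,pK]$. Hence the entries of $\sqrt mL$ and of its inverse have norm $\lesssim1$.

If $\eta$ is small, then $\hat u+Lz\in\mathcal N$ for $|z|\le R$. Let $b_\alpha$ be the Taylor coefficients of $f$ for $3\le|\alpha|\le2r+1$, and set the others to zero. Taylor's formula with integral remainder gives, for $|z|\le R$,

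$$\|b_\alpha\|\lesssim\varepsilon^{|\alpha|-2},\qquad \|f(z)-f_b(z)\|\lesssim\varepsilon^{2r}|z|^{2r+2},\qquad\|f(z)\|+\|f_b(z)\|\lesssim\varepsilon|z|^3 .$$

Since $\varepsilon R^3=m^{-1/4}$, the last sum is at most one for small $\eta$ and large $m$. Let $\Psi$ be a fixed polynomial or the exponential function. For $|z_l|\le R$,

$$\big\|\Psi(f(z_1),\dots)-[\Psi(f_b(z_1),\dots)]\big\|\lesssim\varepsilon^{2r}(1+\max_l|z_l|)^C.\tag{4}$$

To obtain (4), expand $\Psi$ through degree $2r-1$, replace $f$ by $f_b$, and discard the finitely many monomials of weight at least $2r$.

*Step 2: the exact integral.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $|z|\le1/2$ and zero on $|z|\ge1$. Write $\pi/\pi^{\rm LA}=S_0+S_1$, where $S_0=E\chi(Z/R)e^{f(Z)}$. By (4) and Gaussian tail bounds, $\|S_0-[Ee^{f_b(Z)}]\|\lesssim\varepsilon^{2r}$. The other term is

$$S_1=\frac1{\pi^{\rm LA}}\int\big\{1-\chi(L^{-1}(u-\hat u)/R)\big\}\pi(u;\theta)\,du .$$

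On the support of this integrand and its derivatives, $m|u-\hat u|^2\ge R^2/(4pK)$. Differentiating the cutoff, $1/\pi^{\rm LA}$, or $e^{\ell}$ on $\mathcal N$ introduces factors of at most $m^C$. Assumption 1 on $\mathcal N$ and Assumption 3 on $\mathcal N^c$ therefore give

$$\|S_1\|\le m^C\big(e^{-R^2/(8pK^2)}+e^{-\sqrt m}\big)\lesssim\varepsilon^{2r}.$$

In particular $\|S_0+S_1-1\|\lesssim\varepsilon$. Expanding the logarithm yields

$$\big\|\log\pi-\log\pi^{\rm LA}-[\Lambda(b)]\big\|\lesssim\varepsilon^{2r}.$$

*Step 3: the rule.* The rule has finite support, so (4) applies to each of its realizations. Because it has order $r$, the mean correction in (1) differs from $[\Lambda(b)]$ by $\lesssim\varepsilon^{2r}$ in norm. Because $P(0)=0$, each realized correction has norm $\lesssim\varepsilon$. Now apply (3). □

**Proof of Theorem 3(a).** We use an interpolant as a control variate, and then apply the product estimator.

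Divide $[-\sqrt j,\sqrt j]^p$ into at most $Cj^{p/2}$ cubes of side at most $1/(4K)$. On each cube, interpolate $g=g_i$ at the tensor grid of $j$ Chebyshev points per coordinate. Call the result $\tilde g$, and set it to zero outside the cubes. This uses at most $Cj^{3p/2}$ points. Choose $j\asymp N^{2/(3p)}$ so that it uses at most $N/2$.

If $z$ lies in a cube with centre $z_0$, then $t\mapsto\partial_\theta^\gamma g(z_0+t(z-z_0))$ is holomorphic and bounded by $Cj^{q/2}$ for $|t|<8$. So the Taylor polynomial of degree $j-1$ at $z_0$ has error at most $Cj^{q/2}4^{-j}$ on the cube. Interpolation reproduces this polynomial, commutes with $\partial_\theta$, and has operator norm at most $C(1+\log j)^p$. Together with the Gaussian tail outside the cubes, this gives

$$E\|g(Z)-\tilde g(Z)\|^2\le Ce^{-cj}.$$

The number $Q=E\tilde g(Z)$ is a fixed linear combination of the evaluations. For large $N$ we have $Q\ge1/(2K)$ and $\|1/Q\|\le C$. Draw $n=\lfloor N/2\rfloor-1$ independent standard Gaussian points $\zeta_l$. Put $W_l=(g-\tilde g)(\zeta_l)/Q$, and return

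$$\log\tilde\pi_i=\log Q+\sum_{k=1}^n\frac{(-1)^{k-1}}k\,W_1\cdots W_k .$$

For large $N$, we have $E\|W_l\|^2\le\varepsilon^2$ with $\varepsilon=e^{-cj}\le1/2$. Also $EW_l=\pi_i/Q-1$. The mean of the sum is therefore the Taylor polynomial of degree $n$ for $\log(\pi_i/Q)$, and the bias has norm at most $2\varepsilon^{n+1}$. The sum has root mean square norm at most $2\varepsilon$. Since $j\asymp N^{\kappa-1}$ and $nj\asymp N^\kappa$, (3) gives the result. □

### B.3 Logistic and Poisson Models

**Lemma 2.** *Consider one group of size $m$ under the model and design conditions of Proposition 2(a), with arbitrary responses. Suppose that some $u_0$ satisfies $|\partial_u\ell(u_0;\theta^*)|\le m^{3/4}$ and $\sum_jy_j\le me^{C_0(1+|u_0|)}$. There is $C$, independent of $m$ and $u_0$, such that the group is $K$-regular whenever $e^{C(1+|u_0|)}\le K\le m^{1/10}$.*

*Proof.* The function $\ell$ is smooth and strictly concave in $u$. Put $K_0=e^{C_1(1+|u_0|)}$ with $C_1$ large, and take $K\ge K_0^3$.

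For $|u-u_0|\le2$ and $\theta\in B$, all linear predictors are $O(1+|u_0|)$. In this region $-\partial_u^2\ell\succeq(m/K_0)I$, and the required derivatives are at most $K_0m$. Consequently

$$|\partial_u\ell(u_0;\theta)|\le m^{3/4}+CK_0m/K\le m/(4K_0).$$

It follows that $\ell(u)<\ell(u_0)$ when $|u-u_0|=1$, so $|\hat u-u_0|<1$. This proves Assumptions 1 and 2.

For $s=|u-\hat u|\ge1/K$, concavity gives $\ell(u)-\ell(\hat u)\le-ms/(2K^2)$. The $\theta$-derivatives of $\ell$ are bounded by $Kme^{Cs}$. These bounds justify differentiation under the integral. They also bound the integral in Assumption 3 by $m^Ce^{-m/(4K^3)}\pi(\hat u;\theta)$. This suffices, because $m/K^3\ge m^{7/10}$ and $m\ge K^{10}$ is large. □

**Proof of Proposition 2.** (a) With probability tending to one, $\max_i|U_i|\le C\sqrt{\log m}$. On this event all conditional means $\mu_{ij}$ are $m^{o(1)}$. By Bernstein's inequality, both $\sum_j(y_{ij}-\mu_{ij})v_{ij}$ and $\sum_j(y_{ij}-\mu_{ij})$ have norm at most $m_i^{3/4}/2$, except with conditional probability $Ce^{-m^{1/4}}$. Take a union bound over $i$, apply Lemma 2 with $u_0=U_i$, and then apply Theorem 2(a).

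(b) Write $U_i=\Sigma^{1/2}u$. For large $K$, each linear predictor has imaginary part at most $\pi/2$ in absolute value on the strip. The logistic function and its derivatives are bounded there. Each derivative in $\theta$ contributes a factor of at most $C(1+|u|)$. Finally, $g_i$ is bounded below on the real unit ball, uniformly in the data, so $\pi_i(\theta)$ is bounded below. Apply Theorem 3(a). □

### B.4 Lower Bounds

Obtaining two priors from the positive and negative parts of an annihilating measure is a standard device (Lepski et al., 1999). The next lemma constructs priors that no sequential choice of points can distinguish.

**Lemma 3.** *Let $\ell_a$ be single-group log-integrands, indexed by $a$ in an open set $\Omega\subset\mathbb R^d$. Suppose they share their mode, and their value and Hessian there. Suppose $\ell_a(u)$ depends on $a$ only through $e(u)\cdot a$. Let $D$ be a polynomial that vanishes on the span of any $N-1$ vectors $e(u)$.*

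*Let $F$ be smooth on $\Omega$, with $\sup F-\inf F\le\omega$. Let $\rho$ be a smooth probability density with compact support in $\Omega$, and suppose*

$$\delta=\frac{\left|\int\rho\,D(\partial)F\right|}{\|D(-\partial)\rho\|_{L^1}}>0,\qquad M\delta^2\ge16\omega^2 .$$

*Then for every $N$-point procedure there are $a_1,\dots,a_M\in\Omega$ such that its output differs from $\sum_iF(a_i)$ by at least $M\delta/2$, with probability at least $1/3$.*

*Proof.* Put $\psi=D(-\partial)\rho$. Since $D(0)=0$, we have $\int\psi=0$. Thus $\rho_\pm=2\psi^\pm/\|\psi\|_{L^1}$ are continuous probability densities. By integration by parts, the means of $F$ under them differ by $2\delta$.

Call an affine subspace a *slice* if it is defined by at most $N-1$ equations $e(u)\cdot a=\text{constant}$. Given a slice, choose orthonormal coordinates $(s,t)$ in which those vectors $e(u)$ span $\{t=0\}$. The polynomial $D$ vanishes on this subspace, so $D=\sum_lt_lD_l$ for polynomials $D_l$. Hence $\psi$ is a sum of $t$-derivatives of smooth, compactly supported functions. Its integral over $t$ is zero for every $s$. So $\rho_+$ and $\rho_-$ have equal integrals over every slice.

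Now draw the $a_i$ independently, either all from $\rho_+$ or all from $\rho_-$. We claim that the output has the same law in both cases. Fix the seed, and let each evaluation reveal $e(u)\cdot a_i$. After any history, the consistent parameters form a product $S$ of slices. For bounded measurable $\varphi$, we show by backward induction on the number of evaluations that

$$\int_S\varphi(\text{output})\Big(\prod_i\rho_+(a_i)-\prod_i\rho_-(a_i)\Big)=0 .$$

If the procedure has stopped, the output is constant on $S$, and the two integrals are products of equal factors. Otherwise the history determines the next linear functional. If that functional is constant on $S$, the induction hypothesis applies directly. If it is not, apply Fubini's theorem and use the induction hypothesis on each level set. The empty history gives the claim.

Under either prior, Chebyshev's inequality places $\sum_iF(a_i)$ within $M\delta/2$ of its mean with probability at least $15/16$. The two means are $2M\delta$ apart. The common output law gives probability at least $1/2$ to one side of their midpoint. Under the prior whose mean lies on the other side, the error is at least $M\delta/2$ with probability at least $7/16$. Some fixed $(a_1,\dots,a_M)$ therefore has the stated property. □

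**A family of Poisson data sets.** Fix $T\ge3$. Let $\mathcal V=\{0,\dots,T\}^p$, $A=(2\sum_{v\in\mathcal V}vv^T)^{1/2}$ and $\nu=\lfloor m/(2|\mathcal V|)\rfloor$. With $s=A^{-1}u$, put

$$w(u)=A(e^{s_1}-1,\dots,e^{s_p}-1)^T=u+O(|u|^2).$$

For $a=(a_\alpha)_{3\le|\alpha|\le T}$, expand $\sum_\alpha a_\alpha w(u)^\alpha=\sum_{v\in\mathcal V}c_v(a)e^{v\cdot s}$, where each $c_v$ is linear. Let $\Omega$ be a ball about zero on which all $|c_v|\le1/2$.

For each $v\in\mathcal V$, include $2\nu$ observations with random-effect covariate $A^{-1}v$. Of these, $\nu$ have $(y,x)=(2,0)$ and $\nu$ have $(y,x)=(0,\log(1-c_v(a)))$. Any remaining observations have zero response and covariates. Take $\theta^*=(\beta,\tau)=(1,1)$. At $\beta=1$,

$$\ell_a(u)=C_m+\frac p2\log\tau-\frac\tau2|u|^2+2\nu\sum_v(v\cdot s-e^{v\cdot s})+\nu\sum_\alpha a_\alpha w(u)^\alpha,$$

where $C_m$ does not depend on $a$. This function is strictly concave, being a Poisson log-likelihood plus a Gaussian log-density. Its mode is zero and its negative Hessian there is $(\nu+\tau)I$. Its value at zero does not depend on $a$. Lemma 2 with $u_0=0$ gives $K$-regularity for large fixed $K$ and all large $m$.

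Give $u$ the density proportional to $e^{\ell_a}$ at $\theta^*$. Put $z=\sqrt\nu\,u$ and $\xi=\sqrt\nu\,w(u)$. Uniformly in $a\in\Omega$ and locally uniformly in $z$, we have $\ell_a(u)-\ell_a(0)\to-|z|^2/2$ and $\xi\to z$. For large $\nu$, concavity then bounds $\ell_a(u)-\ell_a(0)$ by $-|z|/4$ on $|z|\ge1$. Also $|\xi|\le C|z|e^{C|z|/\sqrt\nu}$. By dominated convergence,

$$\text{all joint moments of }(z,\xi)\text{ converge to those of }(Z,Z)\text{, uniformly on }\Omega.\tag{5}$$

Let $F(a)=\log\int e^{\ell_a}$. Its derivatives are joint cumulants of the variables $\nu w(u)^\alpha=\nu^{-(|\alpha|-2)/2}\xi^\alpha$.

**Proof of Proposition 1.** Take $T=j+2$ and run the procedure with every $a_i=0$. For each group, choose $a_i\in\Omega$ of a fixed positive length such that $Y_i=\nu\sum_\alpha a_{i\alpha}w^\alpha$ vanishes at its evaluation points. This is possible because there are at least $N$ coefficients. The data sets $(a_i)$, $(-a_i)$ and $(0)$ produce the same output.

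Let $Y_i'$ be an independent copy of $Y_i$ under the density for $a=0$. Then

$$F(a_i)+F(-a_i)-2F(0)=\log E\cosh(Y_i-Y_i')\ge\log(1+\operatorname{Var}Y_i)\ge cm^{-j}.$$

The last step uses (5) and the positive definite covariance matrix of the monomials $Z^\alpha$. Summing over $i$ shows that one of the three data sets has error at least $cMm^{-j}/4$. □

**Proof of Theorem 2(b).** By Lemma 1, there is $D\in\mathcal I$ of weight $2r$ and some degree $j$ with $\langle D,\Lambda\rangle\ne0$. Choose $T$ large enough to include all its variables. With $e(u)=(w(u)^\alpha)_\alpha$, it has the vanishing property required by Lemma 3. By (5), uniformly on $\Omega$,

$$D(\partial)F=\nu^{-r}\big(\langle D,\Lambda\rangle+o(1)\big),\qquad|\nabla F|\le C\nu^{-1/2}.$$

Fix $\rho$ independently of $m$. Then $\delta\asymp m^{-r}$ and $\omega\le Cm^{-1/2}$, so Lemma 3 applies when $M\ge Cm^{2r-1}$.

For the score, use $F_1(a)=p/2-E_a|z|^2/(2\nu)$ in place of $F$. Differentiating Gaussian cumulants with respect to the precision gives

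$$\operatorname{cum}(|Z|^2,Z^{\alpha^1},\dots,Z^{\alpha^j})=\Big(\sum_l|\alpha^l|\Big)\operatorname{cum}(Z^{\alpha^1},\dots,Z^{\alpha^j}).$$

Every monomial of $D$ has $\sum_l|\alpha^l|=2r+2j$. Hence

$$D(\partial)F_1=-\nu^{-r-1}\big((r+j)\langle D,\Lambda\rangle+o(1)\big),\qquad|\nabla F_1|\le C\nu^{-3/2}.$$

Lemma 3 applies again, with $\delta\asymp m^{-r-1}$. □

**Proof of Theorem 3(b).** Let $n=\lceil N^{1/p}\rceil$, $N'=n^p$, $h=n^{-2/3}$ and $x_k=1+kh$ for $1\le k\le n$. Put

$$\varphi_k(t)=\tanh^2(t)\operatorname{sech}(t-x_k).$$

Let $\Phi(u)\in\mathbb R^{N'}$ list the products $\varphi_{k_1}(u_1)\cdots\varphi_{k_p}(u_p)$. Let $\Omega$ be the set of $N'\times N'$ matrices $a$ with entries smaller than $\eta/N'^2$ in absolute value. Define

$$g_a(u)=\tfrac12+\Phi(u)^Ta\,\Phi(u),$$

with no dependence on $\theta$.

The perturbation is bounded by $4^p\eta$ on the strip of half-width $1/2$, and it is $O(|u|^4)$ at zero. For small $\eta=\eta(p)$, we thus have $1/4\le g_a\le3/4$ on $\mathbb R^p$, and Assumption 4 holds. Cauchy's estimates also make $\log(g_a\phi)$ strictly concave. Its mode is zero, and its value and Hessian there do not depend on $a$.

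We apply Lemma 3 with $e(u)=\Phi(u)\Phi(u)^T$ and $D=\det$. Let $G=E\Phi(Z)\Phi(Z)^T$. The log-integral is $F(a)=\log(\frac12+a\cdot G)$, so $\omega\le2$ and

$$D(\partial)F=(-1)^{N'-1}\frac{(N'-1)!\,\det G}{(\frac12+a\cdot G)^{N'}} .$$

Take $\rho$ to be a product of rescaled copies of one smooth bump. Each term of the determinant differentiates $N'$ distinct variables once. Hence $\|D(-\partial)\rho\|_{L^1}\le N'!\,(CN'^2)^{N'}$, and

$$\delta\ge e^{-CN\log(2N)}\det G.\tag{6}$$

It remains to bound $\det G$. Let $G_1$ be the Gram matrix of $\varphi_1,\dots,\varphi_n$ under $N(0,1)$. Then $G=G_1^{\otimes p}$ and $\det G=(\det G_1)^{pn^{p-1}}$. The identities of Andréief and Cauchy give

$$\det G_1=\int_{t_1<\dots<t_n}\det(\varphi_k(t_l))^2\prod_l\phi(t_l)\,dt,$$

$$\det\big(\operatorname{sech}(t_l-x_k)\big)=\frac{\prod_{k<l}\sinh(x_l-x_k)\sinh(t_l-t_k)}{\prod_{k,l}\cosh(t_l-x_k)} .$$

Restrict the integral to $|t_l-x_l|\le h/4$, a region of volume $(h/2)^n$. There $1\le t_l\le2+n^{1/3}$. In Cauchy's formula, each pair $k<l$ contributes at least $e^{-h/2}\tanh^2(h(l-k)/2)$, and each diagonal factor is at least $e^{-h/4}$. Comparison with an integral gives $\sum_{k\ge1}-\log\tanh(hk/2)\le C/h$. Therefore

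$$\log\det G_1\ge-C\big(n/h+n^2h+n^{5/3}+n\log(2n)\big)\ge-Cn^{5/3}.$$

It follows that $\log\det G\ge-Cn^{p+2/3}\ge-CN^\kappa$, and (6) gives $\delta\ge e^{-CN^\kappa}$.

If $1\le N\le c(\log M)^{1/\kappa}$ with $c$ small enough, then $M\delta^2\ge64$. Lemma 3 gives an error of at least $M\delta/2\ge\sqrt M$ with probability at least $1/3$. □
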